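# Estimating Meeting Times Locally: Near-Optimal Bounds for Lazy Chains Under a Mixing Promise

Claude

*Autonomous unpublished manuscript*

## Abstract

The meeting time $M(u,v)$ is the expected number of steps until independent random walks from $u$ and $v$ occupy the same state. Such meetings drive the local hitting time algorithm of Haris, Spaeh, Dragazis and Tsourakakis. We determine, up to logarithms, how many simulated steps are needed to estimate $M(u,v)$ itself in a lazy, finite, ergodic Markov chain, given an upper bound $\tau$ on its mixing time.

Let $t$ be the larger of $\tau$ and the worst-case meeting time. Direct simulation attains constant relative error in $O(t)$ steps. We show that $\widetilde O(\sqrt{\tau t}+\min\{t,\tau^{3/2}\})$ steps suffice, without reversibility and without knowledge of $t$ or of the number of states. Once $\tau$ and $t/\tau$ exceed a constant, both terms are necessary for every algorithm that samples transitions. For reversible chains the second term can be dropped, at the cost of logarithms in $\tau$ and in the least stationary probability.

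We also prove that the full coalescence time is asymptotic to twice the worst-case meeting time for every sequence of ergodic $n$-state chains with $t_{\rm mix}\log^2 n=o(t_{\rm meet})$. In that regime it too can be estimated locally.

## 1 Introduction

The time at which two random walks meet controls consensus in the voter model, relatedness in structured populations, and similarity scores such as SimRank. Haris et al. [HSDT25] gave it a further use. They estimate hitting times locally by launching two batches of walks and cancelling pairs as they meet. Their algorithm runs until every walk has found a partner.

Meeting is slow. On a regular expander with $n$ vertices, a walk mixes in $O(\log n)$ steps, but two walks need order $n$ steps to meet. We ask whether the meeting time can be learned without waiting that long.

It can, even when the chain is not reversible. If a lazy $n$-state chain is promised to mix in polylogarithmic time, we estimate any $M(u,v)$ to constant relative error in $\sqrt n\,\mathrm{polylog}(n)$ steps. Hitting times admit no such saving in the same model (Remark 5.1).

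There are two obstacles. First, $2k$ walks supply $k^2$ pairs, but one atypical walk might account for most of their meetings. Second, two nearby walks may usually meet at once, so that $M(u,v)$ is determined by the rare event that they separate. We control both effects with inequalities that need no assumption on the stationary distribution.

**Related work.** Meeting times solve a linear system indexed by pairs of states [GPB18]. For undirected graphs, in the variant where one walker moves at a time, McAvoy [M26] solves this system in $O(n^3\log^2n)$ operations. These methods read the whole graph. The standard local method, used for SimRank in [FR05], simulates pairs of walks.

Counting collisions is a classical way to estimate $\|\pi\|_2^2$ or the size of a graph [GR00, BOP18]. Collisions come in clumps, so their frequency does not determine the meeting time. We count only the first collision of a pair, following Aldous's clumping heuristic [A89]. Our division of a pair's history into a short phase and a long one parallels Wakeley's scattering and collecting phases [W99].

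For lazy walks on undirected graphs, Kanade, Mallmann-Trenn and Sauerwald [KMS23] prove $t_{\rm coal}=O(t_{\rm meet}+\sqrt{t_{\rm mix}t_{\rm meet}}\log n)$. They also show that $t_{\rm coal}/t_{\rm meet}$ can be unbounded when $t_{\rm meet}/t_{\rm mix}=o(\log^2n)$. In continuous time, the limiting ratio $2$ is known under fast mixing together with transitivity or a bound on $\max_x\pi(x)$ [O13, HLYZ22]. These hypotheses are incomparable with ours. Limits for a fixed number of walkers appear in [CCC16].

**Our Results.** All algorithms receive a bound $\tau\ge t_{\rm mix}$. Let $t=\max\{t_{\rm meet},\tau\}$, and let $\varepsilon$ be the relative error.

1. For any finite ergodic chain with $t_{\rm meet}\ge C\tau/\varepsilon^2$, we estimate $t_{\rm meet}$ in $\widetilde O(\sqrt{\tau t}/\varepsilon^2)$ steps (Theorem 3.1).
2. For any finite ergodic chain, $2t-O(t^{5/6}\tau^{1/6})\le t_{\rm coal}\le 2t+O(\sqrt{\tau t}\log n)$ (Theorem 3.2).
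3. For any lazy such chain and any pair, we estimate $M(u,v)$ in $\widetilde O((\sqrt{\tau t}+\min\{t,\tau^{3/2}\})/\varepsilon^2+\tau/\varepsilon^3)$ steps. Reversibility reduces $\tau^{3/2}$ to $\tau$ times logarithms (Theorem 4.1).
4. When $\tau$, $t/\tau$ and $1/\varepsilon$ exceed a constant, the terms multiplying $\varepsilon^{-2}$ are necessary for all algorithms that sample transitions. The $\sqrt{\tau t}$ barrier persists, up to a logarithm, for crawling undirected graphs of unknown size (Section 5).

## 2 Preliminaries

Let $P$ be an irreducible aperiodic chain on a set $V$ of $n\ge2$ states, with stationary distribution $\pi$. It is **lazy** if $P(x,x)\ge1/2$ for all $x$. In one **step**, an algorithm names a state $x$ that it has seen and receives a sample from $P(x,\cdot)$.

Let $t_{\rm mix}$ be the total variation mixing time at threshold $1/4$, and fix an integer $\tau\ge t_{\rm mix}$. After $j\tau$ steps, the laws of any two walks are within $2^{-j}$ of each other and of $\pi$ [LP17, Chapter 4].

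**Definition 2.1 (Meeting Time).** Let $Z_s=(X_s,Y_s)$ be two independent walks that move simultaneously and stay independent after meeting. Put $T=\min\{s\ge0:X_s=Y_s\}$ and $M(u,v)=\mathbb E_{u,v}T$. For distributions $\alpha,\beta$, let $M(\alpha,\beta)$ be the average of $M$ under $\alpha\otimes\beta$. Set $t_{\rm meet}=\max_{u,v}M(u,v)$ and $t_\pi=M(\pi,\pi)$.

We use the notation
$$t=\max\{t_{\rm meet},\tau\},\qquad \rho=t/\tau,\qquad L_0=\tau\lceil\log_2(4\rho^2)\rceil,\qquad \mu_s=\Pr\nolimits_{\pi\otimes\pi}[T\le s].$$
The **deficit** of a pair $z$ is $\delta(z)=t-M(z)\in[0,t]$, and $\delta_0=t-t_\pi$. All constants are absolute, and $\widetilde O$ hides only powers of $\log(2\rho/\varepsilon)$.

After $3\tau$ steps the laws of two walks overlap in mass at least $3/4$. By Cauchy–Schwarz the walks then coincide with probability at least $9/(16n)$. Hence $\rho\le6n$.

For a stopping time $\sigma\le T$, the Markov property gives
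$$\mathbb ET=\mathbb E\sigma+\mathbb EM(Z_\sigma).\tag{1}$$

**Lemma 2.1.**

- (a) $M$ is a metric.
- (b) $M(\alpha,\beta)\ge\frac12(M(\alpha,\alpha)+M(\beta,\beta))$ for all distributions $\alpha,\beta$.
- (c) A walk from any state meets an independent stationary walk by time $s$ with probability at most $\sqrt{\mu_s}$.

*Proof.* We use the standard random map representation. Choose all values $F_i(a)\sim P(a,\cdot)$ independently, and let $\Phi_s=F_s\circ\dots\circ F_1$. Then $\Pr_{a,b}[T\le s]=\Pr[\Phi_s(a)=\Phi_s(b)]$, so
$$M(a,b)=\sum_{s\ge0}\Pr[\Phi_s(a)\ne\Phi_s(b)].$$
This gives (a). Let $B$ range over the fibres of $\Phi_s$. Part (b) follows from $\sum_B\alpha(B)\beta(B)\le\frac12\sum_B(\alpha(B)^2+\beta(B)^2)$. For (c), the fibre $B_x$ containing $x$ satisfies $(\mathbb E\pi(B_x))^2\le\mathbb E\sum_B\pi(B)^2=\mu_s$. ∎

**Lemma 2.2.**

- (a) If $t\ge12\tau$, then $t_\pi\ge t/2$.
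- (b) $\delta_0\le2L_0$, and $\mathbb E_z\delta(Z_s)\le2L_0$ for all $z$ and all $s\ge L_0$.
- (c) For a stationary pair, $\mathbb E[M(Z_s);T\le s]=\mathbb E\min\{T,s\}$.
- (d) If $s$ is a positive multiple of $\tau$, then $s/(s+t)\le\mu_s\le16s/t$.

*Proof.* For $j\ge1$ and $s\ge j\tau$ we have
$$|\mathbb E_zM(Z_s)-t_\pi|\le2^{1-j}t.\tag{2}$$
Since $M(z)\le s+\mathbb E_zM(Z_s)$, this yields $t\le j\tau+t_\pi+2^{1-j}t$. Taking $j=3$ proves (a). Taking $j=L_0/\tau$ makes $2^{1-j}t\le\tau/2$, which together with (2) proves (b).

For (c), equation (1) gives $t_\pi=\mathbb E\min\{T,s\}+\mathbb E[M(Z_s);T>s]$, while stationarity gives $t_\pi=\mathbb EM(Z_s)$.

Part (c) implies $t\mu_s\ge s(1-\mu_s)$, the lower bound in (d). If $t\ge12\tau$, then (c), (2) and (a) give
$$4\tau\ge\mathbb E[M(Z_{4\tau});T\le\tau]\ge\mu_\tau(t_\pi-t/4)\ge\mu_\tau t/4.$$
Thus $\mu_\tau\le16\tau/t$, which is trivial if $t<12\tau$. A union bound extends this to $s$. ∎

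## 3 A Birthday Perspective

Like [HSDT25], we run two batches of walks and watch all pairs between them. We stop after a few mixing times, when almost none of the pairs have met.

A **$(k,b,s)$-experiment** starts $2k$ independent walks at a given state, discards their first $b$ steps, and records $s$ more. Call the recorded walks $X^1,\dots,X^k,Y^1,\dots,Y^k$. Let $T_{ij}$ be the first recorded time at which $X^i$ and $Y^j$ meet, or $\infty$ if there is none. The constant $A$ is fixed after Lemma 3.2.

> **Algorithm 1: Estimating the Worst-Case Meeting Time**
>
> **Input:** a starting state, $\tau$, $\varepsilon$.
>
> 1. For $r=0,1,2,\dots$, run a $(2^r,(2r+10)\tau,\tau)$-experiment. Stop at the first $r$ for which some $T_{ij}\le\tau$, and set $g=4^r\tau$.
> 2. Set $L=\tau\lceil2\log_2(Ag/(\tau\varepsilon))\rceil$ and $k=\lceil\sqrt{g/L}\rceil$.
> 3. Run $\lceil\varepsilon^{-2}\rceil$ independent $(k,L,2L)$-experiments. Let $\hat p$ be the fraction of pairs, over all experiments, with $L<T_{ij}\le2L$. Return $\hat t=L/\hat p$.

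We first bound the dependence between pairs.

**Lemma 3.1.** Suppose the recorded walks are independent and stationary. Let $N$ count the pairs $(i,j)$ for which $T_{ij}$ lies in a fixed subset of $[0,s]$. Then $\operatorname{Var}N\le k^2\mu_s+4k^3\mu_s^{3/2}$.

*Proof.* Pairs that share no walk are independent. Condition on $X^1$ and $Y^1$ up to time $T_{11}$. The walk $Y^2$ is still stationary and independent of them, so Lemma 2.1(c) gives $\Pr[T_{11}\le T_{12}\le s]\le\mu_s^{3/2}$. Each of the at most $2k^3$ covariances between distinct pairs sharing a walk is therefore at most $2\mu_s^{3/2}$. ∎

**Lemma 3.2.** There is a constant $C_0$ such that, with probability at least $0.98$, line 1 finds $g\in[t/C_0,C_0t]$. In that case it uses $\widetilde O(\sqrt{\tau t})$ steps.

*Proof.* All recorded walks can be coupled to independent stationary walks, except with probability $\sum_r2^{r+1}2^{-2r-10}<0.01$. Consider the stationary experiment with guess $g$. By Lemma 2.2(d), $g/(2t)\le4^r\mu_\tau\le16g/t$. So it finds a meeting with probability at most $16g/t$. By Lemma 3.1 and Chebyshev's inequality, it finds none with probability at most $2t/g+4\sqrt{2t/g}$.

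Sum the first bound over guesses below $t/C_0$, and apply the second to a guess in $[C_0t/4,C_0t]$. The cost is dominated by the last experiment. ∎

Call such a $g$ **good**, and fix $A=\max\{2C_0,30\}$. For good $g$ we have $L_0\le L=\widetilde O(\tau)$.

Ignoring meetings in $[0,L]$ discards clumps that began before the recording. The next lemma shows that this removes nearly all of the bias.

**Lemma 3.3.** If $L\ge L_0$ is a multiple of $\tau$, then
$$p:=\Pr\nolimits_{\pi\otimes\pi}[L<T\le2L]=\frac Lt\left(1+O\!\left(\frac Lt\right)\right).$$

*Proof.* Lemma 2.2(c) says that $t\mu_s=\mathbb E\min\{T,s\}+\mathbb E[\delta(Z_s);T\le s]$. Subtract the case $s=L$ from the case $s=2L$. The left side becomes $tp$. The first terms on the right differ by an amount in $[L(1-\mu_{2L}),L]$.

By stationarity, $\mathbb E[\delta(Z_L);T\le L]$ equals the expectation of $\delta(Z_{2L})$ on the event that the walks coincide at some time in $[L,2L]$. Hence the second terms differ by an amount between $0$ and $\mathbb E[\delta(Z_{2L});T\le L]\le2L_0\mu_L$. Now apply Lemma 2.2(d). ∎

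**Lemma 3.4.** Suppose $g$ is good, $L\le\varepsilon g$, and $\varepsilon$ is below a suitable constant. Then line 3 uses $O(\sqrt{Lt}/\varepsilon^2)$ steps and, with probability at least $0.98$, returns $\hat t=(1+O(\varepsilon))t$.

*Proof.* Line 3 uses at most $8g/(\tau\varepsilon^2)$ walks, each within $2^{-L/\tau}\le(\tau\varepsilon/(Ag))^2$ of stationarity. We may treat them as stationary at a cost of $0.01$ in probability.

Since $\mu_{2L}=O(L/t)$ and $k=\Theta(\sqrt{t/L})$, Lemma 3.1 gives $\operatorname{Var}\hat p=O(\varepsilon^2L^2/t^2)$. Lemma 3.3 gives $\mathbb E\hat p=(1+O(\varepsilon))L/t$. Chebyshev's inequality proves the accuracy claim. The cost is $6kL\lceil\varepsilon^{-2}\rceil$. ∎

**Theorem 3.1.** There is a constant $C$ such that the following holds for every finite ergodic chain and every $\varepsilon\in(0,1/2)$ with $t_{\rm meet}\ge C\tau/\varepsilon^2$. Given $\tau\ge t_{\rm mix}$, with probability at least $0.9$ one can estimate $t_{\rm meet}$ within a factor $1\pm\varepsilon$ in $\widetilde O(\sqrt{\tau t}/\varepsilon^2)$ steps.

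*Proof.* Run Algorithm 1 with accuracy $\varepsilon'=c\varepsilon$ for a small constant $c$. For good $g$ and large $C$, we have $L/g=O(\log(2\rho/\varepsilon')/\rho)\le\varepsilon'$. Apply Lemmas 3.2 and 3.4. ∎

### 3.1 Coalescence Time Calculation

Place a walker on every state. The walkers step simultaneously and merge when they share a state. Let $t_{\rm coal}$ be the expected time until one remains.

**Theorem 3.2.** For every ergodic chain on $n$ states,
$$2t-O(t^{5/6}\tau^{1/6})\le t_{\rm coal}\le2t+O(\sqrt{\tau t}\,\log n).$$
In particular, $t_{\rm coal}/t_{\rm meet}\to2$ along any sequence of such chains with $t_{\rm mix}\log^2n=o(t_{\rm meet})$.

The proof is in Appendix A. By the examples of [KMS23], $\log^2n$ cannot be replaced by a function of smaller order. Combining the two theorems gives a local algorithm for this $n$-walker quantity.

**Corollary 3.1.** Suppose $t_{\rm meet}\ge C\tau\max\{\varepsilon^{-6},\varepsilon^{-2}\log^2n\}$ for a large enough constant $C$. Then, with probability at least $0.9$, one can estimate $t_{\rm coal}$ within a factor $1\pm\varepsilon$ in $\widetilde O(\sqrt{\tau t}/\varepsilon^2)\le\widetilde O(\tau\sqrt n/\varepsilon^2)$ steps.

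## 4 Pairwise Meeting Times via Escape

A pair that has not met after a few mixing times needs about $t$ further steps. We can therefore stop the simulation and charge it $\hat t$. The stopping rule in line 3 is due to Dagum, Karp, Luby and Ross [DKLR00].

> **Algorithm 2: Estimating $M(u,v)$**
>
> **Input:** states $u\ne v$, $\tau$, $\varepsilon$.
>
> 1. Compute $g$ and $L$ as in Algorithm 1.
> 2. If $L>\varepsilon g$, define $W=T$. Otherwise compute $\hat t$ and define $W=\min\{T,3L\}+\hat t\,\mathbf 1[T>3L]$.
> 3. Draw independent copies of $W$, using walks from $(u,v)$, until their sum reaches $B=g/\varepsilon^2$. Return $B$ divided by the number of draws.

**Lemma 4.1.** Let $L\ge L_0$ be a multiple of $\tau$, and let $W^\circ=\min\{T,3L\}+t\,\mathbf 1[T>3L]$. For every pair $z$,
$$0\le\mathbb E_zW^\circ-M(z)\le34(L/t)\,\mathbb E_zW^\circ.$$

*Proof.* By (1), the difference is $\mathbb E_z[\delta(Z_{3L});T>3L]$. By Lemma 2.2(b) it is at most $2L\Pr_z[T>2L]$. The Markov property at time $L$ gives
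$$\Pr\nolimits_z[2L<T\le3L]\le(\mu_L+2^{1-L/\tau})\Pr\nolimits_z[T>L]\le17(L/t)\Pr\nolimits_z[T>L].$$
Finally, $\mathbb E_zW^\circ\ge L\Pr_z[T>L]+t\Pr_z[T>3L]$. ∎

The main issue is the cost, because escapes may be rare. We show that a pair which is expensive to simulate must escape correspondingly often. Define the **spread**
$$\varphi_r(a)=M\big(P^r(a,\cdot),P^r(a,\cdot)\big).$$

**Lemma 4.2 (Separation).** For every finite ergodic chain, all states $a,b$ and all $r\ge0$,
$$M(a,b)\ge\tfrac14\Pr\nolimits_{a,b}[T>r]\,\big(\varphi_r(a)+\varphi_r(b)\big).$$

*Proof.* Write $\bar\varphi=(\varphi_r(a)+\varphi_r(b))/2$ and $q=\Pr_{a,b}[T\le r]$. By Lemma 2.1(b), equation (1), and the Markov property at $T$,
$$\bar\varphi\le\mathbb E_{a,b}M(Z_r)\le M(a,b)+\mathbb E_{a,b}[\varphi_{r-T}(X_T);T\le r].\tag{3}$$
Lemma 2.1(b) also gives
$$\varphi_s(x)=\sum_{y,y'}P(x,y)P(x,y')\,M\big(P^{s-1}(y,\cdot),P^{s-1}(y',\cdot)\big)\ge\sum_yP(x,y)\varphi_{s-1}(y).$$
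The two walks are independent, so $U_i=\varphi_{r-i}(X_i)\varphi_{r-i}(Y_i)$ is a nonnegative supermartingale for $0\le i\le r$.

On $\{T\le r\}$ we have $U_T=\varphi_{r-T}(X_T)^2$. By Cauchy–Schwarz and optional stopping, the last term of (3) is at most $\sqrt{qU_0}\le\sqrt q\,\bar\varphi$. Hence $M(a,b)\ge(1-\sqrt q)\bar\varphi\ge\frac12(1-q)\bar\varphi$. ∎

Next, a walk whose law changes slowly in time must have a large spread. Otherwise it could not reach $\pi$ in $O(\tau)$ steps.

**Lemma 4.3.** Suppose $t\ge12\tau$, $1\le\ell\le r$, and $\|P^{r-\ell}(a,\cdot)-P^r(a,\cdot)\|_{TV}\le1/2$. Then
$$\varphi:=\max\{\varphi_{r-\ell}(a),\varphi_r(a)\}\ge\frac t{144}\min\{1,\ell/\tau\}.$$

*Proof.* Let $d_M$ be the transportation distance for the metric $M$. Applying $P$ does not increase $d_M$: move distinct states independently, move equal states together, and use (1).

Put $\nu=P^{r-\ell}(a,\cdot)$. The normalized overlap $\omega$ of $\nu$ and $\nu P^\ell$ satisfies $\omega\le2\nu$ and $\omega\le2\nu P^\ell$. Therefore
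$$d_M(\nu,\nu P^\ell)\le M(\nu,\omega)+M(\omega,\nu P^\ell)\le4\varphi.$$
Let $i=\lceil3\tau/\ell\rceil$. Then $d_M(\nu,\nu P^{i\ell})\le4i\varphi$ and $d_M(\nu P^{i\ell},\pi)\le t/8$. Lemma 2.2(a) and the triangle inequality give
$$t/2\le t_\pi\le M(\nu,\nu)+2d_M(\nu,\pi)\le9i\varphi+t/4.$$
To finish, use $i\le4\max\{1,\tau/\ell\}$. ∎

**Lemma 4.4.** For a lazy chain and $r\ge1$, the total variation hypothesis of Lemma 4.3 holds with $\ell=\lceil\sqrt r/2\rceil$. If the chain is also reversible, it holds with some $\ell=\Omega(r/\Lambda)$, where $\Lambda=\log(2/\min_x\pi(x))$.

This standard smoothing estimate is proved in Appendix B.

**Lemma 4.5 (Escape).** For a lazy chain with $t\ge12\tau$, every pair $z$ and every $s\ge1$,
$$\mathbb E_z\min\{T,s\}=O\big(s+\tau\sqrt s\big)\,\frac{M(z)}t.$$
If the chain is reversible, $\tau\sqrt s$ may be replaced by $\tau\Lambda\log(2s)$.

*Proof.* For $r\ge1$, take $\ell$ from Lemma 4.4 and apply Lemma 4.2 at times $r$ and $r-\ell$. Since $\Pr_z[T>r-\ell]\ge\Pr_z[T>r]$, Lemma 4.3 gives
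$$\Pr\nolimits_z[T>r]\le576\max\{1,\tau/\ell\}\,M(z)/t.$$
Laziness gives $\Pr_z[T>0]\le4\Pr_z[T>1]$. Sum over $r<s$. ∎

In particular, all distinct states of such a chain satisfy $M(u,v)=\Omega(t/\tau)$.

**Theorem 4.1.** Let $P$ be a lazy finite ergodic chain and $\varepsilon\in(0,1/2)$. Given $u,v$ and $\tau\ge t_{\rm mix}$, with probability at least $0.9$ one can estimate $M(u,v)$ within a factor $1\pm\varepsilon$ in
$$\widetilde O\left(\frac{\sqrt{\tau t}+\min\{t,\tau^{3/2}\}}{\varepsilon^2}+\frac\tau{\varepsilon^3}\right)$$
steps. If $P$ is reversible, $\min\{t,\tau^{3/2}\}$ may be replaced by $\tau\Lambda\log(2\tau)$.

*Proof.* It suffices to obtain error $O(\varepsilon)$ for small $\varepsilon$ and $u\ne v$. Run Algorithm 2. Condition on $g$ being good and, if $\hat t$ is computed, on the conclusion of Lemma 3.4. Let $w=\mathbb EW$. By Lemma 4.1, $w=(1+O(\varepsilon))M(u,v)$.

We claim that $\mathbb EW^2=O(tw)$. In the truncated case this holds because $W=O(t)$. In the other case,
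$$\mathbb ET^2\le2\sum_{s\ge0}\mathbb E[M(Z_s);T>s]\le2t\,\mathbb ET.$$

Let $N_-=\lfloor(1-C'\varepsilon)B/w\rfloor$ and $N_+=\lceil(1+C'\varepsilon)B/w\rceil$, and note that $B/w=\Omega(\varepsilon^{-2})$. The sum of $N_\pm$ draws has variance $O(tB)=O(\varepsilon^2B^2)$, and its mean is at distance at least $C'\varepsilon B$ from $B$. For a large constant $C'$, the number of draws therefore lies in $(N_-,N_+]$ with probability at least $0.99$. This proves accuracy.

If $L>\varepsilon g$, the first $N_+$ draws cost $O(B)=O(L/\varepsilon^3)$ steps in expectation. Otherwise $t\ge\tau/(C_0\varepsilon)\ge12\tau$, and their expected cost is
$$O\left(\frac t{\varepsilon^2}\cdot\frac{\mathbb E\min\{T,3L\}}{M(u,v)}\right).$$
This is $O(t/\varepsilon^2)$. By Lemma 4.5 it is also $O((L+\tau\sqrt L)/\varepsilon^2)$, and it is $O((L+\tau\Lambda\log(2L))/\varepsilon^2)$ for reversible chains. Apply Markov's inequality and add the cost of Algorithm 1. ∎

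## 5 The Optimality of Our Estimators

In this section $\tau$ and $t$ are promised upper bounds on $t_{\rm mix}$ and $t_{\rm meet}$, and $C$ is a large constant. The proofs are in Appendix C.

**Theorem 5.1.** Let $\tau\ge C$, $t\ge C\tau$ and $\varepsilon\le1/C$. Suppose that, on every lazy ergodic chain obeying the promises, an algorithm estimates $M(u,v)$ within a factor $1\pm\varepsilon$ in at most $q$ steps with probability at least $2/3$. Then
$$q=\Omega\left(\frac{\sqrt{\tau t}+\min\{t,\tau^{3/2}\}}{\varepsilon^2}\right).$$
If it need only succeed on lazy reversible chains, then $q=\Omega(\sqrt{\tau t}/\varepsilon^2)$.

This matches Theorem 4.1 up to logarithms whenever $\varepsilon$ is constant or $t\ge\tau/\varepsilon^2$. For small constant $\varepsilon$, general lazy chains have three regimes:

| Range of $t$ | Optimal number of steps, up to logarithms |
|---|---|
| $C\tau\le t\le\tau^{3/2}$ | $t$ |
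| $\tau^{3/2}\le t\le\tau^2$ | $\tau^{3/2}$ |
| $t\ge\tau^2$ | $\sqrt{\tau t}$ |

Reading adjacency lists does not remove the $\sqrt{\tau t}$ barrier. A **crawler** may ask for the degree or the $i$-th neighbour of any vertex it has seen. It is not told the size of the graph.

**Theorem 5.2.** Let $C\log t\le\tau\le t/C$. Consider lazy walks on unweighted undirected graphs obeying the promises. A crawler that estimates $M(u,v)$ within a factor $2$, with probability at least $2/3$, needs $\Omega(\sqrt{\tau t}/\log t)$ queries.

**Remark 5.1 (Hitting times).** Take two states with $P(u,v)=a\le P(v,u)=2/\tau\le1/4$. The hitting time from $u$ to $v$ is $H=1/a=\Theta(\tau/\pi(v))$. Lemma C.1 shows that small relative error $\varepsilon$ needs $\Omega(H/\varepsilon^2)$ steps. For additive error $\xi=\varepsilon H$, this is $\Omega(\tau^3/(\pi(v)^3\xi^2))$. So the walk sampling bound of [HSDT25] is optimal, up to logarithms, among all algorithms that only sample transitions.

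## Limitations

Our algorithms need a valid bound on the mixing time, and Theorem 4.1 needs laziness. We have no lower bound matching the term $\tau/\varepsilon^3$. Theorem 5.1 concerns sampled transitions, and richer access to a graph may allow a better dependence on $\varepsilon$. We report no experiments.

## 6 Conclusion

Given a mixing bound, meeting times of lazy chains can be estimated from short walks, with an almost quadratic saving when mixing is fast. Under a mild separation between the mixing and meeting times, the same estimate gives the full coalescence time. Two questions remain: the optimal dependence on $\varepsilon$ when $t<\tau/\varepsilon^2$, and the correct error term in the lower bound of Theorem 3.2.

## Appendix A: Proof of Theorem 3.2

**Lemma A.1.** $\delta_1:=\max_x(t-M(x,\pi))=O(\sqrt{\tau t})$.

*Proof.* Couple a walk $X$ from $x$ with a stationary walk $X'$ in blocks of length $\tau$. In each block their endpoints agree with conditional probability at least $1/2$. They move together after the first block boundary $\kappa$ at which they agree. Thus $\mathbb E\kappa\le2\tau$.

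Let $Y$ be an independent stationary walk, and let $T,T'$ be its meeting times with $X,X'$. Applying Lemma 2.1(c) in each block gives
$$\Pr[T<\kappa]\le\sum_{j\ge0}2^{-j}\sqrt{\mu_\tau}\le8/\sqrt\rho.$$
If $T\ge\kappa$, then $T'\le T$. Otherwise, the expected wait after $\kappa$ for $X'$ to meet $Y$ is at most $t$. Hence $t_\pi\le M(x,\pi)+2\tau+8\sqrt{\tau t}$. Finally, $\delta_0\le2L_0=O(\sqrt{\tau t})$. ∎

Take independent stationary walks and a nonempty set $\mathcal E$ of pairs of them. Let $\sigma$ be the first time that a pair in $\mathcal E$ meets. Among the pairs meeting then, let $e^*$ be the first in a fixed order. Write $Z^e$ for the positions of the pair $e$, and put $D=\mathbb E\sum_{e\ne e^*}\delta(Z^e_\sigma)\ge0$. Summing (1) over $\mathcal E$ gives
$$|\mathcal E|\,\mathbb E\sigma=t+D-|\mathcal E|\delta_0.\tag{4}$$

**Lemma A.2.** If $\mathcal E$ consists of all pairs among $j\ge2$ walks, then $D\le2j\delta_1+\binom j2\delta_0$ and
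$$\frac t{\binom j2}-\delta_0\le\mathbb E\sigma\le\frac t{\binom j2}+\frac{4\delta_1}{j-1}.$$
If $\mathcal E$ pairs one walk with each of $K$ others, then $\mathbb E\sigma\le t/K+\delta_1$.

*Proof.* Let $x^*$ be the state where $e^*$ meets, and fix a walk $c$. On the event $c\notin e^*$, deleting $c$ changes neither $\sigma$ nor $x^*$. Walk $c$ is stationary and independent of the system with $c$ deleted. Since $\delta\ge0$, it follows that
$$\mathbb E[\delta(x^*,X^c_\sigma);\,c\notin e^*]\le\delta_1.$$
Deleting two walks shows in the same way that $\mathbb E[\delta(Z^e_\sigma);\,e\cap e^*=\emptyset]\le\delta_0$.

In the first case each $c\notin e^*$ forms two pairs with members of $e^*$, which gives the bound on $D$. In the second case it forms one, so $D\le K\delta_1$. Substitute into (4). ∎

Let $K=\lceil\sqrt\rho\rceil$. For at most $K+1$ walks, both upper bounds on $\mathbb E\sigma$ hold from arbitrary starting states after adding $2L_0$. Indeed, after $L_0$ steps the joint law is within $(K+1)/(4\rho^2)\le1/\rho$ of stationarity, and the remaining expected time is always at most $t$.

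**Upper bound.** We use the immortal walkers of [KMS23] and the restricted killing comparison of [O12]. If $n>K$, run independent walks from all states and declare $K$ of them immortal. Delete any other walk when it meets an immortal one.

By Lemma A.2, the expected time until a given mortal walk is deleted is at most $t/K+\delta_1+2L_0=O(\sqrt{\tau t})$, from any configuration. Markov's inequality and restarting give exponential tails on this scale. All mortal walks are therefore deleted in expected time $O(\sqrt{\tau t}\log n)$.

Couple the coalescing system to this one by letting each coalescing walker copy the next step of the lowest-numbered living walk at its state. Deletions never vacate a state, so this rule is always defined, and it produces the correct law. Thus at most $K$ coalescing walkers remain once all mortal walks are deleted.

From any configuration of at most $K$ walkers, the expected coalescence time is at most
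$$\sum_{j=2}^K\left(\frac t{\binom j2}+\frac{4\delta_1}{j-1}+2L_0\right)\le2t+O\big(\sqrt{\tau t}\log(2\rho)\big).\tag{5}$$
Since $\rho\le6n$, the upper bound follows.

**Lower bound.** Let $m_j$ be the expected coalescence time from $j$ independent stationary positions. The random map representation shows that $t_{\rm coal}\ge m_j$.

For $2\le j\le K$, run $j$ stationary walks to their first meeting $\sigma$ and delete one member of $e^*$. Run the others independently for $L_0$ further steps. Call the outcome *bad* if two of them coincide during $[\sigma,\sigma+L_0]$.

Since $M(z)\le L_0+t\Pr_z[T>L_0]$, we have $\Pr_z[T\le L_0]\le(\delta(z)+L_0)/t$. Lemmas A.1 and A.2 then give
$$\Pr[\text{bad}]\le(D+j^2L_0)/t=O\big(j\rho^{-1/2}+j^2L_0/t\big).$$

The final positions are within $j/\rho^2$ of independent stationary positions. Unless the outcome is bad, they are also the positions of the coalescing system. By (5), every configuration of at most $K$ walkers has expected coalescence time $O(t)$. Consequently
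$$m_j\ge m_{j-1}+\frac t{\binom j2}-O\big(jt\rho^{-1/2}+j^2L_0\big).$$
Sum up to $J=\lceil\rho^{1/6}\rceil$, starting from $m_1=0$:
$$m_J\ge2t-2t/J-O\big(J^2t\rho^{-1/2}+J^3L_0\big)=2t-O(t\rho^{-1/6}).\qquad∎$$

## Appendix B: Proof of Lemma 4.4

Write $P=(I+Q)/2$ with $Q$ stochastic, and let $\Delta_s=\|P^{s-1}(a,\cdot)-P^s(a,\cdot)\|_{TV}$.

The number of $Q$-steps by time $s$ is $\mathrm{Bin}(s,1/2)$. By unimodality, its distance from $\mathrm{Bin}(s-1,1/2)$ is half the largest atom of the latter. Hence $\Delta_s\le1/(2\sqrt s)$. The choice $\ell=\lceil\sqrt r/2\rceil$ satisfies $\ell^2\le r-\ell+1$, so $\sum_{s=r-\ell+1}^r\Delta_s\le1/2$.

For reversible chains we use Stein's interpolation argument. Fix $S\subseteq V$ and consider the polynomial
$$f(\theta)=((1-\theta)I+\theta Q)^s(a,S).$$
For $\theta\in[0,1]$ we have $|f|\le1$. For complex $\theta$ with $|\theta-\frac12|\le\frac12$, the matrix $(1-\theta)I+\theta Q$ is normal on $L^2(\pi)$ and has spectrum in the unit disc. There $|f|\le\pi(a)^{-1/2}$.

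The map $\theta=(1+\tanh\zeta)/2$ sends a horizontal strip of constant width into this disc, and sends the real axis into $[0,1]$. By the three-lines theorem, $|f|=O(1)$ when $|\operatorname{Im}\zeta|\le c/\Lambda$. Cauchy's estimate gives $|f'(1/2)|=O(\Lambda)$.

Since $f'(1/2)=2s(P^s-P^{s-1})(a,S)$, we obtain $\Delta_s=O(\Lambda/s)$. Take $\ell=\max\{1,\lfloor c'r/\Lambda\rfloor\}$ for a small constant $c'$, using $\Delta_r\le1/2$ when $\ell=1$. ∎

## Appendix C: Lower Bounds

### C.1 Preliminaries

**Lemma C.1.** Let $P_a$, for $a\in[a_0,2a_0]$, be chains on a common state space. Suppose each step depends on $a$ only through one toss of a coin whose bias, $a$ or $2a$, is at most $1/2$. Let $f>0$ be continuously differentiable with $|d\ln f/d\ln a|\ge c$. Then, for $\varepsilon$ small in terms of $c$, estimating $f(a)$ within $1\pm\varepsilon$ with probability $2/3$ takes $\Omega_c(1/(a_0\varepsilon^2))$ steps.

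*Proof.* Choose $a_1=(1+O(\varepsilon/c))a_0$ so that $f(a_0)$ and $f(a_1)$ differ by a factor greater than $1+4\varepsilon$. A correct estimate distinguishes the two chains. Each step contributes $O_c(a_0\varepsilon^2)$ to the Kullback–Leibler divergence between the transcripts. Pinsker's inequality requires the total to be $\Omega(1)$. ∎

This proof uses only two parameter values and a strict inequality. We may therefore verify the derivative condition in a limit of chains.

### C.2 Proof of Theorem 5.1

**A rarely visited hub.** Take $N$ bulk states and a hub $h$. A bulk state holds with probability $1/2$, moves to $h$ with probability $a$, and otherwise jumps to a uniform bulk state. The hub jumps to a uniform bulk state with probability $b=2/\tau$, and otherwise holds. Set $a_0=4/\sqrt{\tau t}$, so that $a\le b\le1/4$ for $a\in[a_0,2a_0]$.

This chain is lazy and reversible. Every row dominates $b$ times the uniform law on the bulk, so $t_{\rm mix}\le\tau$.

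Let $x$ be the meeting time of two distinct bulk states, and $y$ that of a bulk state and the hub. As $N\to\infty$, they converge to the solution of
$$(2a-a^2)x=1+2a(1-a)y,\qquad(a+b-2ab)y=1+b(1-a)x.$$
This solution is
$$x=\frac{3a+b-2ab-2a^2}{a^2(2-a-b)}.$$
It satisfies $x\le t/3$ and $y\le\tau+x<t$. Moreover $d\ln x/d\ln a\le1-2+1/6<-1/2$. For large $N$, Lemma C.1 gives $q=\Omega(\sqrt{\tau t}/\varepsilon^2)$.

**A leaking path.** Let $\ell=\lfloor\tau/30\rfloor$ and $N=\lfloor\min\{t,\tau^{3/2}\}/4\rfloor$. We may assume that $N/\ell$ exceeds a large constant, since otherwise the preceding bound suffices.

Take disjoint directed paths of $\ell$ edges from $u$ and from $v$ to a common endpoint $h$, together with $N$ bulk states. The transitions are:

- A path state holds with probability $1/2$ and otherwise advances.
- On the path from $u$, each advance is diverted to a uniform bulk state with probability $a\in[1/N,2/N]$.
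- The state $h$ jumps to a uniform bulk state with probability $1/\ell$, and otherwise holds.
- A bulk state holds with probability $1/2$, and otherwise jumps uniformly within the bulk.

The first uniform jump occurs in expected time at most $3\ell$, and the walk is uniform on the bulk from then on. So any two laws at time $\tau$ are within $6\ell/\tau\le1/5$. Also, every meeting time is at most $6\ell+2N\le3N<t$.

To make the chain irreducible, redirect a fraction $\zeta$ of the bulk jumps to $u$ and $v$. Meeting times and the distances at time $\tau$ are continuous at $\zeta=0$. The promises therefore hold for small $\zeta>0$, and we may calculate at $\zeta=0$.

Let $M_0$ be the expected meeting time given no diversion. Let $M_i$ be the expected meeting time given diversion at the $i$-th advance. These do not depend on $a$, and
$$M(u,v)=(1-a)^\ell M_0+\sum_{i=1}^\ell a(1-a)^{i-1}M_i.$$
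After a diversion, one walk is uniform on the bulk and independent of the other. Thus $\Pr[T\le s]\le s/N$, and $N/2\le M_i\le4N$ for $i\ge1$.

Without a diversion, the arrival times $S,S'$ at $h$ are independent, each with mean and variance $2\ell$. The walks meet at time $\max\{S,S'\}$ unless the first to arrive has already left. This has probability at most $\mathbb E|S-S'|/\ell\le2/\sqrt\ell$. Hence $M_0\le4\ell+6N/\sqrt\ell=O(\ell)$, and so $M(u,v)=O(\ell)$.

As $N/\ell$ is large, we have $a\ell\le1/4$ and $M_0\le N/8$. Therefore
$$\frac d{da}M(u,v)\ge-\ell M_0+\sum_{i=1}^\ell(1-a)^{i-2}(1-ia)M_i\ge\frac{\ell N}8.$$
The logarithmic derivative is $\Omega(1)$, and Lemma C.1 gives $q=\Omega(N/\varepsilon^2)$. ∎

### C.3 Proof of Theorem 5.2

Let $G_0$ be a 3-regular expander on $N$ vertices. Its lazy walk has $t_{\rm mix}=O(\log N)$. It also has $t_{\rm meet}=O(N)$, because a regular graph with spectral gap $\gamma$ has coalescence time $O(N/\gamma)$ [CEOR13]. Choose $N=\Theta(t)$ so that both promises hold. Since $\mu_s\le(s+1)/N$, some pair satisfies $M(u,v)\ge t_\pi\ge(N-1)/2$.

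Let $s=\lfloor c\tau/\log t\rfloor\ge1$ and $k=\lceil C'\sqrt{N\tau}/s\rceil$, where $c$ is small and $C'$ is large. For large $C$ we have $ks\le N$. Form $G_1$ by adding a hub $h$ adjacent to $k$ random vertices of $G_0$ and to $ks$ new leaves.

For a function $f$ on $G_1$, let $\mathcal D=\sum_{\{x,y\}\in E(G_1)}(f(x)-f(y))^2$, and shift $f$ to have mean zero on $G_0$. Expansion gives $\sum_{x\in G_0}f(x)^2=O(\mathcal D)$. The $k$ attaching edges then give $kf(h)^2=O(\mathcal D)$. Including the leaves, $\sum_x\deg(x)f(x)^2=O(s\mathcal D)$. The relaxation time is thus $O(s)$, and $t_{\rm mix}(G_1)=O(s\log N)\le\tau$.

Any two rows of $P^\tau$ overlap in mass at least $1/2$. By reversibility and Cauchy–Schwarz,
$$\frac{P^{2\tau}(x,h)}{\pi(h)}=\sum_y\frac{P^\tau(x,y)P^\tau(h,y)}{\pi(y)}\ge\frac14.$$
Since $\pi(h)\ge ks/(7N)$, we get $t_{\rm meet}(G_1)\le32\tau/\pi(h)^2\le N/10$.

A factor-$2$ estimate therefore distinguishes $G_0$ from $G_1$. List the hub last in each adjacency list. The answers on the two graphs then agree until the crawler queries a neighbour of $h$. Within $q$ queries this has probability at most $qk/N$. Hence $q=\Omega(N/k)=\Omega(\sqrt{\tau t}/\log t)$. ∎
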